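\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Res}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Solving Mobile Infrastructure on Demand at Scale:\\
Optimal Networks Are Not Stationary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convolutional neural networks (CNNs) trained on small windows have been proposed for placing relays in very large robot teams. How far they are from optimal has been unknown, because the large-scale optimum was unknown. We determine this optimum for the objective that the CNNs are trained to imitate, the algebraic connectivity. For a stationary mixing team in a window of width $A$, with a relay budget proportional to the area, the optimum is asymptotic to a constant times $1/A$. The constant is the value of a network design problem in the unit square, and a linear-time algorithm attains it within any fixed relative error. Optimal placements put all relays that are not needed for connectedness on a set of vanishing area. As a result, every stationary placement achieves a vanishing fraction of the optimum, and on Poisson teams a policy with receptive field $R$ achieves a fraction $O(R/A)$. In three dimensions the optimum has order $(\log A)^{-3}$.
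\end{abstract}

\section{Introduction}

Many spatial optimization problems can be solved only when they are small. Learning offers a way around this: fit a model to the solutions of small instances and run it on large ones. Owerko, Kanatsoulis and Ribeiro \cite{owerko} support this strategy with a bound, developed in \cite{journal}, on the large-scale error of a convolutional neural network (CNN) whose input and target are jointly stationary. Later work shows that size transfer can fail when spatial mixing is weak \cite{xi}. For an optimization problem there is a prior question. The target is defined by an objective, and we need to know whether good solutions are stationary at all.

The application in \cite{owerko} is mobile infrastructure on demand (MID) \cite{mox20}, where relays are placed to connect a team of task agents. The CNN used there imitates an expert that maximizes algebraic connectivity \cite{mox22}. This expert \cite{kim} and its successors \cite{calvo,castillo} are local ascent methods. Approximation guarantees exist for adding edges to a fixed graph \cite{kolla}, and chains of cliques are known to be extremal among graphs of given order and diameter \cite{wang}. For placing relays in a large team, we know of no earlier result that gives the order of the optimum or an efficient algorithm within a constant factor of it.

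Our answer comes from branched transport, the theory of networks with economies of scale \cite{gilbert,xia}. Concave costs are known to concentrate flows on curves \cite{white,oudet} and to shape optimal resistor networks \cite{bohn}. The closest spectral problem that we know is the reinforcement of a membrane by curves \cite{buttazzo}, where stiffness is linear in the amount of material. In MID neither the curves nor the concave cost are imposed. Both arise from the pairwise links.

In this paper, we solve MID asymptotically and compare the solution with what can be learned on a window. Our contributions are the following.
\begin{enumerate}[label=\textbf{(C\arabic*)}]
\item Find the optimal algebraic connectivity to leading order, with a linear-time $(1-\varepsilon)$-optimal algorithm (Theorem~\ref{thm:main}).
\item Prove that optimal placements concentrate, and that stationary placements and local policies lose an unbounded factor (Theorems~\ref{thm:stat} and~\ref{thm:local}).
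\item Find the order of the optimum in three dimensions (Theorem~\ref{thm:3d}).
\end{enumerate}
All proofs are in the appendices.

\noindent\textbf{Notation:} The unit square is $S=[0,1]^2$. A measure $\mu$ has total mass $|\mu|$, and $\mu^s$ is its singular part with respect to area. One-dimensional Hausdorff measure is $\len$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the model, that is, on $w$, $b$ and the law of $X$ below.

\section{Placing relays in stationary teams}

\subsection{Algebraic Connectivity}

Two agents at distance $t$ communicate at rate $w(t)$. The unit of length is the radio range.

\begin{assumption}\label{as:w}
The function $w:[0,\infty)\to[0,1]$ is nonincreasing, and $w(t)>0$ if and only if $t<1$.
\end{assumption}
\noindent This covers the truncated path loss model of \cite{mox22} and the disk model $w=\mathbf 1_{[0,1)}$.

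A \emph{configuration} is a finitely supported positive measure $Z$ on the plane. It is a \emph{team} if each multiplicity $Z(x)$ is an integer. Several agents may form a stack at one position, as in \cite{mox22}, where the expert is observed to place overlapping relays. The algebraic connectivity $\lambda(Z)$ of a team is the second smallest eigenvalue of the Laplacian with one vertex per agent and weights $w(|x-y|)$. For a function $f$ on the plane, let
\begin{align*}
\En_Z(f)&=\sum_{\{x,y\}}Z(x)Z(y)\,w(|x-y|)\,(f(x)-f(y))^2,\\
\Var_Z(f)&=\min_{a\in\reals}\int (f-a)^2\,dZ .
\end{align*}
Thus $Z$ is a resistor network, and $\En_{Z+Z'}\ge\En_Z+\En_{Z'}$. A vector that is supported on one stack and sums to zero is an eigenvector with eigenvalue at least $w(0)$. Hence
\begin{equation}\label{eq:rayleigh}
\min\{w(0),\lambda^\circ\}\le\lambda(Z)\le\lambda^\circ,\qquad
\lambda^\circ=\inf_f\frac{\En_Z(f)}{\Var_Z(f)} .
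\end{equation}

\subsection{Stationary Task Teams}

\begin{assumption}\label{as:X}
The task agents form a stationary mixing point process $X$ with intensity $\rho\in(0,\infty)$.
\end{assumption}
\noindent No rate of mixing is needed. We only use the ergodic theorem for lattices of translations. The main example is the Poisson process.

Let $X_A$ be the restriction of $X$ to $[0,A]^2$. A team of relays $Y$ in this window is \emph{feasible} if $|Y|\le bA^2$. The value of MID is
\begin{equation}\label{eq:mid}
\lambda_A^*=\sup\{\lambda(X_A+Y): Y\text{ feasible}\}.
\end{equation}
Relays outside the window would not help, since projecting them onto it shortens all distances.

Part of the budget goes to making the team connected. For a half-open square tile $U$ of side $L$, let $N(U)$ be the least number of relays in $U$, one of them at its center, that form a connected team with the task agents in $U$. Lemma~\ref{lem:s} shows that
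\[
s=\lim_{L\to\infty}\mathbb E N(U)/L^2
\]
exists. It also shows that $\lambda_A^*=0$ for all large $A$ if $b<s$.

\begin{assumption}\label{as:b}
The budget satisfies $b>s$.
\end{assumption}
\noindent We call $\alpha=\rho+s$ the background density and $\beta=b-s$ the surplus.

\section{Representing large teams as backbones}

Two neighboring stacks of $k$ relays have conductance of order $k^2$. A surplus spread evenly gives conductance of order one across the window. The same surplus placed on a few lines gives stacks of size $k\approx A$ and conductance $k^2/A\approx A$. Since there are about $A^2$ agents, this suggests that $\lambda$ can rise from order $A^{-2}$ to order $A^{-1}$. Two definitions turn this heuristic into an exact statement.

The first describes the best way to build a line. Let
\begin{equation}\label{eq:cw}
c_w=\sup_{\ell,Z}\frac{\ell^3}{|Z|^2\,\Res_Z(0,\ell)},
\end{equation}
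where $Z$ is a configuration on a segment $[0,\ell]$ with atoms at both ends, and $\Res_Z(0,\ell)$ is the effective resistance between the ends. By Lemma~\ref{lem:chain}, $\sup_t t^3w(t)\le c_w\le1$. In the disk model $c_w=1$.

The second describes the best way to arrange the lines. Partition $S$ into $n^2$ equal square \emph{pixels} $Q$ with centers $z_Q$, where $n\ge2$.

\begin{definition}
A \emph{backbone} $G$ is a finite connected multigraph drawn in $S$ with straight edges $e$ of length $\ell_e>0$ and thickness $\theta_e>0$. Its mass $m_G$ is the sum of the length measures of the edges, weighted by $\theta_e$. Its energy is
\[
\En_G(f)=\sum_{e=\{x,y\}}\frac{\theta_e^2}{\ell_e}(f(x)-f(y))^2 .
\]
If all pixel centers are vertices of $G$, let
\[
\Lambda_n(G)=\inf_f\frac{\En_G(f)}{\min_a\sum_Q\big(\alpha n^{-2}+m_G(Q)\big)(f(z_Q)-a)^2}.
\]
Let $\Lambda_n(\beta)$ be the supremum of $\Lambda_n(G)$ subject to $|m_G|\le\beta$.
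\end{definition}

Multiplying all thicknesses by $t\ge1$ shows that
\begin{equation}\label{eq:scale}
t\Lambda_n(\beta)\le\Lambda_n(t\beta)\le t^2\Lambda_n(\beta).
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:w}--\ref{as:b}, there is $\Lambda\in(0,\infty)$ such that $|\Lambda_n(\beta)-\Lambda|\le Cn^{-1/4}$ for all large $n$, and
\begin{equation}\label{eq:main}
\lim_{A\to\infty}A\,\lambda_A^*=c_w\Lambda\qquad\text{almost surely.}
\end{equation}
Moreover, for every $\varepsilon>0$ there is an algorithm that computes a placement $Y_A$ in $O_\varepsilon(A^2+|X_A|)$ arithmetic operations such that, almost surely for all large $A$, $Y_A$ is feasible and $\lambda(X_A+Y_A)\ge(1-\varepsilon)\lambda_A^*$.
\end{theorem}

The task process enters the limit only through $\rho$ and $s$. The algorithm has three parts. A finite lookup table connects the agents within each tile of a fixed size. A quadtree mesh, computed from agent counts, joins the tiles to the pixel centers. Finally, one fixed backbone is dilated to fit the window and receives almost all of the surplus. This backbone depends on neither $A$ nor the positions of the task agents. So a design problem whose size is independent of $A$ does solve MID at all large scales, provided that its solution is transferred by dilation.

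The main difficulty is the upper bound in \eqref{eq:main}, which must hold for arbitrary placements with structure on all scales. Proposition~\ref{prop:backbone} shows that a finite backbone asymptotically matches any of them, using only the singular part of its mass.

\section{Limits of training on a window}

For a configuration $Z$ in $[0,A]^2$, let $\widehat Z=A^{-2}\sum_xZ(x)\delta_{x/A}$ be its image in the unit square. Every sequence of feasible placements has a subsequence whose images converge weakly.

\begin{theorem}\label{thm:stat}
Under Assumptions \ref{as:w}--\ref{as:b}, the following holds almost surely. If $Y_A$ is feasible and $\widehat Y_A\to\nu$ along a sequence $A\to\infty$, then along this sequence
\begin{equation}\label{eq:sing}
\limsup\frac{\lambda(X_A+Y_A)}{\lambda_A^*}\le\frac{|\nu^s|}{\beta}.
\end{equation}
If the ratio tends to one, then $\nu$ is the sum of the uniform density $s$ and a singular measure of mass $\beta$. If $Y_A$ is the restriction of a stationary point process of finite intensity, coupled with $X$ in any way, then the ratio tends to zero almost surely.
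\end{theorem}

The bounds of \cite{owerko,journal} assume a jointly stationary input and target. By Theorem~\ref{thm:stat}, no such target with finite intensity is within a constant factor of optimal. This includes every shift-equivariant function of $X$ with finite intensity, even one with an infinite receptive field. The experiments of \cite{owerko} measure the average power per spanning tree edge, and our results do not contradict them.

One could let the policy grow with the window. The next result shows how much growth is necessary.

\begin{definition}
Partition the plane into tiles of integer side $R$. A policy is \emph{$R$-local} if the relays in each tile are a function of the task agents in the surrounding $3\times3$ block of tiles, the function is the same for all tiles, and it places at most $bR^2$ relays in expectation. Tiles whose block is not inside the window may be treated arbitrarily.
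\end{definition}
\noindent This includes a CNN whose stride divides $R$, followed by local extraction of positions, if their combined receptive radius is at most $R$. Stacks of any size and any form of padding are allowed.

\begin{theorem}\label{thm:local}
Let $X$ be Poisson and let $w$ satisfy Assumption~\ref{as:w}. For all $A\ge R\ge1$ and $t>0$, the output $Y$ of any $R$-local policy satisfies
\[
\mathbb P\big(\lambda(X_A+Y)>tR/A^2\big)\le C/t+Ce^{-cA/R}.
\]
\end{theorem}

By \eqref{eq:main}, the fraction of the optimum achieved is $O(R/A)$ in probability. A constant-factor guarantee requires a receptive field proportional to the deployment window, however the policy is trained.

\section{Teams in three dimensions}

Carrying a current $j$ at thickness $\theta$ costs energy $j^2/\theta^2$ and mass $\theta$ per unit length. The best sum has order $|j|^{2/3}$. Branched transport can supply a volume in $\reals^d$ at finite cost exactly when its exponent exceeds $1-1/d$ \cite{xia,bcm}. For the exponent $2/3$, dimension three is critical, and the answer changes form.

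\begin{theorem}\label{thm:3d}
Let Assumptions \ref{as:w}--\ref{as:b} hold in $\reals^3$, with window $[0,A]^3$, budget $bA^3$, and $s$ defined using cubes. Almost surely, for all large $A$,
\[
c(\log A)^{-3}\le\lambda_A^*\le C(\log A)^{-3}.
\]
\end{theorem}

Thus a bounded number of relays per task agent gives a consensus relaxation time that is polylogarithmic in the size of the team.

\section{Conclusions}

A near-optimal solution of planar MID consists of a local part, which can be computed on small windows, and a global backbone joined to it by an inexpensive mesh. Stationary policies miss the backbone and lose an unbounded factor. Including it gives near-optimal connectivity in linear time.

The results are asymptotic. We have no closed form for $\Lambda$ and no explicit bound on the size of an $\varepsilon$-optimal backbone. Like \cite{mox22}, we ignore interference and impose no minimum separation. If the number of agents per unit area is capped, a linear test function gives $\lambda=O(A^{-2})$ for every placement, and the sharp constant in that regime is not determined here.

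\appendices

\section{Three building blocks}

We use Thomson's principle, the Nash-Williams inequality and the acyclicity of electrical currents \cite{lp}. The first lemma is a standard tiling argument for Euclidean functionals \cite{yukich}.

\begin{lemma}\label{lem:s}
The limit $s$ exists. Almost surely, whenever the teams $V_A=X_A+Y_A$ are connected and $\widehat V_A\to\mu$, the measure $\mu$ is at least $\alpha$ times area on $S$.
\end{lemma}
\begin{proof}
A fine grid shows that $N(U)\le CL^2$ for $L\ge1$. Let $X_A+Y$ be connected and let $U$ be a tile in the window. Add $O(L)$ relays that cover the inner unit collar of $U$ and join it to the center and to one agent of $U$. This connects all agents in $U$, so $Y(U)\ge N(U)-CL$.

Sum this over disjoint tiles for a smallest connecting $Y$ and take expectations. This gives $\liminf_A\mathbb EN([0,A)^2)/A^2\ge\mathbb EN(U)/L^2-C/L$, so $s$ exists. Next, sum over the tiles in $AF$, for a closed rectangle $F\subset S$. The ergodic theorem gives $\mu(F)\ge(\rho+\mathbb EN(U)/L^2-C/L)\operatorname{area}(F)$. Let $L\to\infty$.
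\end{proof}

\begin{lemma}\label{lem:chain}
We have $\sup_tt^3w(t)\le c_w\le1$. For all large $\ell$ and every configuration $Z$ on $[0,\ell]$, there is $g:[0,\ell]\to[0,1]$ with $g=0$ on $[0,1]$, $g=1$ on $[\ell-1,\ell]$, and
\[
\En_Z(g)\le c_w(1+C/\ell)\,|Z|^2/\ell^3 .
\]
\end{lemma}
\begin{proof}
Long chains with spacing $t$ give $c_w\ge t^3w(t)$. For the upper bound, cut $(0,\ell)$ at $k=\lceil\ell\rceil$ points with unit spacing, avoiding atoms. Let $n_0,\dots,n_k$ be the masses of the pieces. A link crosses at most one cut, so
\[
\Res_Z(0,\ell)\ge\sum_{i=1}^k\frac1{n_{i-1}n_i}\ge\sum_{i=1}^k\frac4{(n_{i-1}+n_i)^2}\ge\frac{k^3}{|Z|^2}.
\]

Now let $1/\Res>0$ be the least energy of an admissible $g$; if it is zero there is nothing to prove. The associated unit current has energy $\Res$. It runs from a probability distribution $\pi_0$ on $[0,1]$ to a distribution $\pi_1$ on $[\ell-1,\ell]$. With $h=|Z|/\ell$, add
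\[
h(\delta_0+\delta_{1/2}+\pi_0+\pi_1+\delta_{\ell-1/2}+\delta_\ell)
\]
to $Z$. Extend the current from $0$ through $1/2$ to $\pi_0$, and likewise at the other end. Each of these four steps costs at most $1/(w(1/2)h^2)$. By \eqref{eq:cw},
\[
\Res+\frac{C\ell^2}{|Z|^2}\ge\frac{\ell^3}{c_w|Z|^2(1+6/\ell)^2}.\qedhere
\]
\end{proof}

The next lemma adapts the dyadic irrigation tree of \cite{xia}.

\begin{lemma}[Mesh]\label{lem:mesh}
Let $\sigma$ be a configuration with $H$ atoms in a square of side $D\ge1$ and center $z$. Suppose $|\sigma|\ge\rho D^2/2$ and $0<\kappa\le1$. There is a configuration $\sigma'$ in the square, with an atom at $z$ and $|\sigma'|\le C\kappa|\sigma|$, such that for all $f$
\begin{multline}\label{eq:mesh}
\int(f-f(z))^2\,d(\sigma+\sigma')\\
\le CD\kappa^{-2}\En_{\sigma'}(f)+CD^{1/4}\kappa^{-1}\En_{\sigma+\sigma'}(f).
\end{multline}
There is also a team $\sigma'$ satisfying \eqref{eq:mesh} with $|\sigma'|\le C\kappa|\sigma|+CD\sqrt H$.
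\end{lemma}
\begin{proof}
Subdivide the square dyadically until the side $D_k=2^{-k}D$ is at most $1/2$. For a square $F$ of level $k\ge1$ with $\sigma(F)>0$, put
\[
p_F=\frac{\sigma(F)}{|\sigma|}+4^{-k},\qquad t_F=\frac{\kappa|\sigma|}{D}\,2^{-k/4}\sqrt{p_F}.
\]
Join the center of $F$ to the center of its parent by a \emph{cable} of at most $CD_k$ stacks of size $t_F$, spaced at most $1/2$ apart. Let $\sigma'$ be the sum of the cables.

Since $\sqrt{p_F}\ge2^{-k}$, the cable of $F$ has mass at most $C\kappa|\sigma|2^{-k/4}p_F$. On each level, the values of $p$ on the descendants of $F$ sum to at most $p_F$. Hence $|\sigma'|\le C\kappa|\sigma|$. Also, the \emph{load} of $F$, meaning $\sigma(F)$ plus the mass of the cables of $F$ and its descendants, is at most $C|\sigma|p_F$. Rounding all $t_F$ up adds at most $CD_k^2\le C|\sigma|p_F$ to this load. It adds at most $C\sum_kD_k\min(4^k,H)\le CD\sqrt H$ to the total mass. The rest of the proof applies with or without rounding.

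Let $\En_F$ be the energy of the cable of $F$. The resistance between any two of its stacks is at most $r_F=CD_k/t_F^2$, and $r_F|\sigma|p_F\le C2^{-k/2}D\kappa^{-2}$. For $x$ on a cable, Cauchy--Schwarz gives
\[
(f(x)-f(z))^2\le C\sum_F2^{k(F)/2}\,r_F\,\En_F(f),
\]
where the sum is over the cables leading from $x$ to $z$. Move each atom of $\sigma$ to the center of its leaf and integrate. The term for $F$ is multiplied by at most the load of $F$, which gives the first term of \eqref{eq:mesh}. Each atom moved at most $1/2$, to a stack of size at least $c\kappa D^{-1/4}$. The links to these stacks give the second term.
\end{proof}

\section{Test functions and proof of Theorem \ref{thm:local}}

Let $V=X_A+Y$. Partition the plane into unit cells, with diagonal neighbors counted as adjacent. Call a cell \emph{thin} if its $3\times3$ block holds at most $k$ agents, and \emph{thick} otherwise. Let $W$ be the union of the cells inside $[A/4,3A/4]^2$, and let $W'=[3A/8,5A/8]^2$. On each cell, let $f$ be the least number of thin cells of $W$ on a path from that cell to the complement of $W$.

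If $f$ differs on two adjacent cells, it differs by one, and the cell with the larger value is a thin cell of $W$. So $\En_V(f)\le kV(W)$. Suppose that $W'$ and the complement of $W$ each hold at least $cA^2$ task agents. Then \eqref{eq:rayleigh} gives
\begin{equation}\label{eq:test}
f\ge cA\text{ on }W'\quad\Longrightarrow\quad\lambda(V)\le CkV(W)/A^4 .
\end{equation}

There are at most $9|V|/k$ thick cells. For feasible $Y$, taking $k=CA$ makes this less than $A/20$, and \eqref{eq:test} applies. Thus, under Assumptions \ref{as:w} and \ref{as:X},
\begin{equation}\label{eq:finite}
\limsup_{A\to\infty}A\lambda_A^*\le C\quad\text{almost surely.}
\end{equation}

For Theorem~\ref{thm:local} we may assume $R\le A/1000$. Call a tile meeting $W$ \emph{heavy} if its $5\times5$ block of tiles holds more than $MR^2$ agents. This event has probability at most $\eta=25(\rho+b)/M$ and depends only on $X$ in the $7\times7$ block. Take $k=18MR$. If a tile is not heavy, its $3\times3$ block has at most $R/2$ thick cells. A path from the tile to the outside of this block then meets at least $R/2$ thin cells in the block.

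Given a path from $W'$ to the complement of $W$, let $U_1$ be its first tile. Let $U_{i+1}$ be the tile it enters after its last visit to a tile within $\ell^\infty$ distance $7$ of $U_i$, measured in tiles. The first $m=\lfloor A/(100R)\rfloor$ of these tiles exist, and their $7\times7$ blocks are disjoint and lie in $W$. There are at most $(A/R)^2\,64^m$ possible sequences. In each one, at least half of the tiles are heavy with probability at most $2^m\eta^{m/2}$.

For a large constant $M$, it follows that $f\ge mR/4\ge cA$ on $W'$, except with probability $Ce^{-cA/R}$. The condition on the numbers of task agents fails with probability at most $Ce^{-cA^2}$. Since $\mathbb EV(W)\le CA^2$, Markov's inequality and \eqref{eq:test} finish the proof.\hfill$\square$

\section{From a backbone to a placement}\label{app:lower}

Fix a large $n$ and put $\kappa=n^{-1/4}$ and $\eta=\kappa^2n^{-4}$. Let $G$ be a backbone through the pixel centers with $|m_G|\le\beta-C_1\kappa$, where $C_1$ is a large constant. Write $M_Q=\alpha n^{-2}+m_G(Q)$.

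\emph{Trunks.} Choose a chain of length $\ell$ that attains \eqref{eq:cw} within a factor $1-\kappa$. Along each dilated edge $Ae$, lay $\lceil A\ell_e/\ell\rceil$ equal copies end to end, compressed slightly to fit. Scale their total mass to $\theta_e\ell_eA^2$ and round the multiplicities up. The resulting team $Z_G$ has $O(A)$ atoms, and $Z_G(AQ)/A^2\to m_G(Q)$. Adding resistances in series gives
\begin{equation}\label{eq:trunk}
\En_{Z_G}(f)\ge(1-\kappa-o(1))\,c_wA\,\En_G(f(A\,\cdot)).
\end{equation}

\emph{Tiles.} Choose an integer $L$ with $L^{-2}\le\eta$ and $\mathbb EN(U)\le(s+\eta)L^2$. Connectedness is an open condition, so $N(U)$ is attained by a pattern of relays with rational coordinates. By dominated convergence, there are $\delta>0$ and a finite list of patterns with the following property. The smallest listed pattern that connects the tile using links of length at most $1-\delta$ has expected size at most $(s+2\eta)L^2$. The list includes a fine grid, so some pattern always works, and every pattern includes the center $z_U$.

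Choose $n_0$ with $\mathbb E[X(U);X(U)>n_0]\le\eta L^2$. In each complete tile with $X(U)\le n_0$, place the smallest working pattern. Let $W_U$ be the resulting team of task agents and relays in the tile. It has bounded size and is connected by links of weight at least $w(1-\delta)$. Hence
\begin{equation}\label{eq:tile}
\int(f-f(z_U))^2\,dW_U\le C_n\,\En_{W_U}(f),
\end{equation}
where $C_n$ does not depend on $A$.

\emph{Mesh.} Let $\sigma$ be the sum of $Z_G$, of $\sum_U|W_U|\delta_{z_U}$, and of the task agents that belong to no $W_U$. By the ergodic theorem, $\sigma$ has at most $(2\eta+o(1))A^2$ atoms, and
\[
\rho n^{-2}-o(1)\le\sigma(AQ)/A^2\le M_Q+2\eta+o(1).
\]
Apply the integer version of Lemma~\ref{lem:mesh} in each square $AQ$, and let $\sigma'$ be the sum of the meshes. For large $A$,
\begin{equation}\label{eq:pixelmass}
|\sigma'|\le C\kappa A^2,\quad(\sigma+\sigma')(AQ)\le(1+C\kappa)M_QA^2 .
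\end{equation}
Let $Y$ consist of the trunks, the tile patterns and $\sigma'$. It is feasible if $C_1$ is large enough.

Put $V=X_A+Y$. Collapsing each $W_U$ to $z_U$ maps $V$ to $\sigma+\sigma'$, and $\sigma+\sigma'\le C_nV$. We bound $\Var_V(f)^{1/2}$ by the triangle inequality in three steps. First collapse the tiles, using \eqref{eq:tile}. Then collapse each square $AQ$ to its center, using \eqref{eq:mesh} with $D\kappa^{-2}=A\kappa^2$. Finally use \eqref{eq:pixelmass}, the definition of $\Lambda_n(G)$, and \eqref{eq:trunk}. Since energy is superadditive, we obtain
\begin{multline*}
\Big(\frac{\Var_V(f)}{\En_V(f)}\Big)^{1/2}\le C_n+\big(CA\kappa^2+C_nA^{1/4}\big)^{1/2}\\
+\Big(\frac{(1+C\kappa)A}{c_w\Lambda_n(G)}\Big)^{1/2}.
\end{multline*}
Optimize over $G$ and use \eqref{eq:rayleigh} and \eqref{eq:scale}. Almost surely,
\begin{equation}\label{eq:lower}
\big(\liminf A\lambda_A^*\big)^{-1/2}\le\frac{1+C\kappa}{\sqrt{c_w\Lambda_n(\beta)}}+C\kappa .
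\end{equation}
The chain, the list of patterns and $G$ do not depend on $A$. Each tile takes bounded time once the agents are binned, and the meshes need only counts on $O(A^2)$ dyadic squares. So $Y$ is computed in $O(A^2+|X_A|)$ operations.

\section{From a placement to a backbone}

A continuum is a compact connected set. We use two classical facts \cite{alberti}. First, a bounded sequence of continua has a subsequence that converges in Hausdorff distance to a continuum, and length is lower semicontinuous along it. Second, a continuum $\Gamma$ of finite length is the image of a Lipschitz curve of length at most $2\len\Gamma$. We also use the differentiation and Vitali covering theorems for finite measures, the coarea inequality, and the almost everywhere existence of approximate tangents and unit density on rectifiable sets \cite{mattila}.

\begin{proposition}\label{prop:backbone}
Let $z_0,\dots,z_p\in S$ be distinct terminals. Let $q\ge0$ be a quadratic form on $\reals^{p+1}$ that vanishes exactly on constants. Along a sequence $A\to\infty$, let $Z_A$ be configurations in $[0,A]^2$ with atoms at each $Az_k$. Suppose that $\widehat Z_A\to\mu$ and
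\[
\En_{Z_A}(f)\ge A\,q(f(Az_0),\dots,f(Az_p))\quad\text{for all }f.
\]
Then for every $\varepsilon>0$ and every finite family of closed sets $F\subset S$, there is a backbone $G$ with the terminals among its vertices such that $m_G(F)\le\mu^s(F)+\varepsilon$ for each $F$ and
\[
c_w\En_G(f)\ge(1-\varepsilon)\,q(f(z_0),\dots,f(z_p))\quad\text{for all }f.
\]
\end{proposition}

\begin{proof}
Constants in this proof may depend on $p$, $q$ and $|\mu|$. We pass to subsequences without comment.

Rescale the window to $S$, write $\mu_A=\widehat Z_A$, and divide all conductances by $A$. A link $xy$ is now a segment of length less than $1/A$ with conductance $c_{xy}\le A^3\mu_A(x)\mu_A(y)$. Let $J=(i_{xy})$ be the $\reals^p$-valued flow whose $k$th coordinate is the unit electrical current from $z_k$ to $z_0$. For $v\in\reals^p$, define the positive definite form
\[
\Res(v)=\sup_{f\in\reals^{p+1}}\Big\{2\sum_kv_k(f_k-f_0)-q(f)\Big\}.
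\]
By duality, the hypothesis says that
\begin{equation}\label{eq:res}
\sum_{\text{links}}(v\cdot i_{xy})^2/c_{xy}\le\Res(v).
\end{equation}
Likewise, the energy conclusion follows if, for every $v$, the backbone carries a flow with the sources of $v\cdot J$ and energy at most $(1+\varepsilon)c_w\Res(v)$.

Let $e_A$ be the measure with mass $|i_{xy}|^2/c_{xy}$ at the midpoint of each link. Then $|e_A|\le C$. For every set $U$, Cauchy--Schwarz gives
\begin{equation}\label{eq:gross}
\sum_{\text{links}\subset U}|i_{xy}|\le A^{3/2}\mu_A(U)\,e_A(U)^{1/2}.
\end{equation}
Fix a small $\gamma>0$.

\emph{Step 1: Rounding the current onto a continuum.} We round a stream function, a coarea device familiar from the theory of functions of bounded variation. Let $J^0$ send one unit of its $k$th coordinate along the segment from $z_k$ to $z_0$. Call these segments \emph{slits}. The flow $J-J^0$ has no sources. So there is a piecewise constant $\reals^p$-valued function $u$, zero outside $S$, whose increment along a path is the flux of $J-J^0$ across that path.

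Take a square grid of mesh $1/A$ in general position. Let $\Delta u$ be the increment of $u$ between the centers $y,y'$ of two cells that share an edge. By \eqref{eq:gross},
\[
|\Delta u|\le\big(A(\mu_A+e_A)(B(y,2/A))\big)^{3/2},
\]
with an extra term at most $p$ for the $O(A)$ pairs separated by a slit. Therefore $A^{-1}\sum|\Delta u|^{2/3}\le C$.

For $a\ge0$, the sum of $T^{-2/3}\min(1,Ta)$ over $T=2^k\gamma^{-3/2}$, $k\ge0$, is at most $Ca^{2/3}$. So one of the first $\lceil C/\gamma\rceil$ such values satisfies
\[
A^{-1}\sum\min(1,T|\Delta u|)\le\gamma T^{2/3}.
\]
We may assume that $T$ does not depend on $A$. Note that $\gamma T^{2/3}\ge1$.

On the cell with center $y$, define $\bar u=T^{-1}\lfloor Tu(y)+\xi\rfloor$ coordinatewise. For uniform $\xi\in[0,1)$, a given coordinate jumps across an edge with probability at most $\min(1,T|\Delta u|)$. Fix $\xi$ so that the union of the closed edges where $\bar u$ jumps has length at most $p\gamma T^{2/3}$. The jumps define a flow without sources on each connected component $K$ of this union.

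Start with $\Gamma_A$ equal to the union of the slits. As long as an unused component $K$ has $\dist(K,\Gamma_A)\le2\len K$, add $K$ and a shortest connecting segment to $\Gamma_A$. Call the remaining components \emph{dust}. Then $\Gamma_A$ is a continuum and
\begin{equation}\label{eq:length}
\len\Gamma_A\le5p\gamma T^{2/3}.
\end{equation}
Let $J'$ be $J^0$ plus the flows on the added components. It is carried by $\Gamma_A$ and has the same sources as $J$. Call a cell center \emph{free} if it lies in the unbounded component of the complement of every dust component. At a free center, the stream function of $J-J'$ equals $u-\bar u$. Hence
\begin{equation}\label{eq:flux}
|\text{flux of }J-J'|\le C/T
\end{equation}
across any path between free centers.

\emph{Step 2: Covering the limit by discs with two ports.} Let $\Gamma_A\to\Gamma$. The continuum $\Gamma\subset S$ contains the terminals and satisfies \eqref{eq:length}. Let $\nu$ be the sum of length on $\Gamma$ and the weak limits of $\mu_A$, of $e_A$, and of length on the dust.

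For almost every $x\in\Gamma$ there are orthogonal coordinates $(t,h)$ centered at $x$ such that, as $r\to0$ and for every fixed $\delta>0$,
\begin{gather*}
\len(\Gamma\cap B(x,r))=2r+o(r),\qquad\nu(B(x,r))=O(r),\\
\nu(B(x,r)\cap\{|h|\ge\delta r\})=o(r).
\end{gather*}
This follows by differentiating $\nu$ with respect to length on $\Gamma$ and taking the approximate tangent as the $t$-axis. Since $\Gamma$ is connected, it has length at least $\delta r/2$ within distance $\delta r/2$ of each of its points. The last estimate therefore forces $|h|=o(r)$ on $\Gamma\cap B(x,r)$.

For almost every $x$, the curve that parametrizes $\Gamma$ passes through $x$ with nonzero velocity. Each small circle about $x$ then meets $\Gamma$ on both sides of $t=0$. The coarea inequality gives $\int_0^r\#(\Gamma\cap\partial B(x,a))\,da\le2r+o(r)$. So arbitrarily small circles meet $\Gamma$ in exactly two points.

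Fix $r_0>0$ and a small absolute constant $c_0$. By Vitali's theorem, there are finitely many disjoint closed discs $B=B(x,r)$, with $x\in\Gamma$ and $r<r_0$, that avoid the terminals, cover $\Gamma$ except for length $\gamma$, and have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\Gamma\cap B\subset\{|h|<\gamma r/4\}$, and $\Gamma\cap\partial B$ consists of two \emph{ports}, one on each side of $t=0$.
\item The numbers $\Omega=\nu(B)/(\gamma r)$ and $\omega=\nu(B\cap\{|h|\ge\gamma r/4\})/(\gamma r)$ satisfy $\omega\sqrt{1+\Omega}<c_0/T$.
\end{enumerate}
Remove the open discs from $\Gamma$ and call the remaining components \emph{junctions}. Each contains a port because $\Gamma$ is connected, so there are finitely many. Let $G_0$ be the connected multigraph with one vertex per junction and one edge per disc.

For large $A$, the set $\Gamma_A$ lies in the union of the discs and of small disjoint neighborhoods of the junctions. Let $j_B$ be the flux of $J'$ across the diameter $t=0$ of $B$, displaced slightly if needed for general position. These diameters cut $\Gamma_A$ into parts, one for each junction. Conservation of $J'$ on each part shows that $(j_B)$ is a flow on $G_0$ with the sources of $J$.

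\emph{Step 3: Bounding the flux in one disc.} Consider the two rectangles given by $|t|\le(1-\gamma)r+3/A$ and $\gamma r/2\le\pm h\le\gamma r$. Each contains at least $\gamma rA/20$ disjoint horizontal strips of width $6/A$. At most $(\omega+o(1))\gamma rA$ dust edges meet the rectangles, and each meets at most two strips. By Markov's inequality, each rectangle has a strip $U_\pm$ that avoids the dust and satisfies
\[
A\mu_A(U_\pm)\le80\omega+o(1),\quad Ae_A(U_\pm)\le80\Omega+o(1).
\]
By \eqref{eq:gross} and (b), for large $A$,
\begin{equation}\label{eq:leak}
\sum_{\text{links}\subset U_\pm}|i_{xy}|\le1/T.
\end{equation}

Let $y_\pm$ be a cell center nearest to the middle of $U_\pm$. Both are free. Indeed, a dust component $K$ that encloses $y_+$ must enclose all of $U_+$, so $\len K\ge r$. Then $\dist(K,\Gamma_A)\le\len K+2\gamma r\le2\len K$, contrary to the definition of dust. The same holds for $y_-$.

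Let $\Pi$ be the rectangle bounded by the midlines of $U_\pm$ and by $t=\pm(1-\gamma)r$. Project the atoms in $\Pi$ onto the $t$-axis. This can only increase conductances. Lemma~\ref{lem:chain} then gives a function $g(t)\in[0,1]$, equal to $0$ and $1$ within $1/A$ of the left and right sides of $\Pi$, such that
\[
\sum_{\text{links}\subset\Pi}c_{xy}(g(y)-g(x))^2\le\frac{(c_w+o(1))\,\mu_A(B)^2}{(2(1-\gamma)r)^3}.
\]
Put $\phi_B=\sum_{\text{links}\subset\Pi}i_{xy}(g(y)-g(x))$. By Cauchy--Schwarz,
\begin{equation}\label{eq:phi}
(v\cdot\phi_B)^2\le\frac{(c_w+o(1))\,\mu_A(B)^2}{(2(1-\gamma)r)^3}\sum_{\text{links}\subset B}\frac{(v\cdot i_{xy})^2}{c_{xy}}.
\end{equation}

The function $\psi=(g-\mathbf 1_{t>0})\mathbf 1_\Pi$ vanishes at the terminals, so $\sum i_{xy}(\psi(y)-\psi(x))=0$. A link that leaves $\Pi$ from a point where $\psi\ne0$ lies in $U_+$ or $U_-$. By \eqref{eq:leak}, $\phi_B$ is therefore within $2/T$ of the current that crosses $t=0$ on links inside $\Pi$.

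Join $y_-$ to $y_+$ along the diameter, with two end segments of length at most $1/A$. By \eqref{eq:leak} again, $\phi_B$ is within $C/T$ of the flux of $J$ across this path. The flux of $J'$ across it is $j_B$, because $\Gamma_A\cap B$ lies between the strips for large $A$. Now \eqref{eq:flux} gives
\begin{equation}\label{eq:err}
|j_B-\phi_B|\le C/T.
\end{equation}

\emph{Step 4: Assembling the backbone.} Fix one large $A$. Join the ports of each disc by an edge of length $\ell_B\le2r$ and thickness
\[
\theta_B=\mu_A(B)/\ell_B+T^{-2/3}.
\]
Since $\len(\Gamma\cap B)\ge r$, we have $\sum_B\ell_B\le C\gamma T^{2/3}$. Split $j_B=\phi_B+(j_B-\phi_B)$. For the first part, use the first term of $\theta_B$ with \eqref{eq:phi} and \eqref{eq:res}. For the second part, use the second term with \eqref{eq:err}. Minkowski's inequality gives
\[
\Big(\sum_B\frac{\ell_B(v\cdot j_B)^2}{\theta_B^2}\Big)^{1/2}\le\sqrt{(1+C\gamma)c_w\Res(v)}+C\sqrt\gamma\,|v|.
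\]
The electrical current on $G_0$ with these sources obeys the same bound. It is acyclic, so at most $\sum_k|v_k|$ passes through any vertex.

In each junction, join the ports and terminals by a path of straight edges of thickness one. Following the order of a parametrizing curve, we can do this with at most twice the length of the junction. These paths have total length at most $2\gamma$. Routing the current through them adds energy at most $2p\gamma|v|^2$. The resulting backbone $G$ satisfies the energy requirement when $\gamma$ is small.

Finally, $m_G(F)\le\sum_{B\cap F\ne\emptyset}\mu_A(B)+C\gamma$. The discs in this sum lie in the closed set of points within $r_0$ of $\Gamma$ and within $2r_0$ of $F$. As $r_0\to0$, its $\mu$-mass decreases to $\mu(\Gamma\cap F)$. This is at most $\mu^s(F)$ because $\Gamma$ has zero area. Choosing $\gamma$ small, then $r_0$ small, and then $A$ large gives the mass requirement.
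\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:stat}}

Work on the almost sure event on which $\widehat X_A$ converges to the uniform density $\rho$ and on which Lemma~\ref{lem:s}, \eqref{eq:finite} and \eqref{eq:lower} hold. Suppose that along a sequence $Y_A$ is feasible, $V_A=X_A+Y_A$ satisfies $A\lambda(V_A)\ge\lambda_0>0$, and $\widehat V_A\to\mu$. Since $|\mu|\le\alpha+\beta$, Lemma~\ref{lem:s} gives $|\mu^s|\le\beta$.

Fix a large $n$ and put $\kappa=n^{-1/4}$. Contract the rescaled teams toward a point of $S$ with irrational coordinates. This does not decrease $\lambda$ and does not change $|\mu^s|$. For all but countably many contraction ratios, the limit measure gives no mass to pixel boundaries. Choose such a ratio close to one and keep the same notation. By Lemma~\ref{lem:s},
\begin{equation}\label{eq:muQ}
\mu(Q)\ge(1-\kappa)\alpha n^{-2}+\mu^s(Q).
\end{equation}

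Apply Lemma~\ref{lem:mesh}, without rounding, to $V_A$ in each square $AQ$. Add these meshes to $V_A$ to obtain $Z_A$. Cables of level at most $k$ stay at distance at least $D_k/2$ from the boundary of their square, and the other cables have mass $O(2^{-k/4}A^2)$. So a subsequential limit of the rescaled meshes also gives no mass to pixel boundaries. It gives mass at most $C\kappa\mu(Q)$ to each closed pixel.

By \eqref{eq:rayleigh}, \eqref{eq:mesh} and the triangle inequality,
\begin{multline*}
\min_a\sum_QV_A(AQ)\,(f(Az_Q)-a)^2\\
\le A\,(\lambda_0^{-1/2}+C\kappa)^2\,\En_{Z_A}(f).
\end{multline*}
For large $A$, Proposition~\ref{prop:backbone} therefore applies with the pixel centers as terminals and
\[
q(f)=\frac{1-\kappa}{(\lambda_0^{-1/2}+C\kappa)^2}\min_a\sum_Q\mu(Q)(f(z_Q)-a)^2 .
\]
Use the closed pixels as the sets $F$, and take $\varepsilon=\kappa n^{-2}$. We obtain a backbone with $m_G(Q)\le\mu^s(Q)+C\kappa\mu(Q)$. By \eqref{eq:muQ}, $\alpha n^{-2}+m_G(Q)\le(1+C\kappa)\mu(Q)$. It follows that
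\begin{equation}\label{eq:upper}
\big(c_w\Lambda_n(|\mu^s|+C\kappa)\big)^{-1/2}\le(1+C\kappa)(\lambda_0^{-1/2}+C\kappa).
\end{equation}

Let $\underline\lambda$ and $\overline\lambda$ be the lower and upper limits of $A\lambda_A^*$. By \eqref{eq:lower} for one value of $n$, and by \eqref{eq:finite}, both lie in $[c,C]$. We may take any positive $\lambda_0<\overline\lambda$ above. Combining \eqref{eq:scale}, \eqref{eq:lower} and \eqref{eq:upper} gives
\[
\overline\lambda-C\kappa\le c_w\Lambda_n(\beta)\le\underline\lambda+C\kappa
\]
for all large $n$. Hence $\underline\lambda=\overline\lambda$, and both \eqref{eq:main} and the rate for $\Lambda_n$ follow. The algorithm is the construction of Appendix~\ref{app:lower}, with $n$ large and $G$ nearly optimal. This proves Theorem~\ref{thm:main}.

By \eqref{eq:scale},
\[
\Lambda_n(|\mu^s|+C\kappa)\le\frac{|\mu^s|+C\kappa}{\beta+C\kappa}\,\Lambda_n(\beta+C\kappa).
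\]
Letting $n\to\infty$ in \eqref{eq:upper} gives $\lambda_0\le c_w\Lambda|\mu^s|/\beta$. The task agents contribute no singular mass, so this is \eqref{eq:sing}. If the ratio tends to one, then $|\nu^s|\ge\beta$. Lemma~\ref{lem:s} and $|\nu|\le s+\beta$ then force the stated form of $\nu$.

For a stationary relay process of finite intensity, the ergodic theorem shows that $\widehat Y_A$ converges almost surely to a finite, possibly random, constant density. Apply \eqref{eq:sing} with an integer budget above this density and above $s$. It gives $A\lambda(X_A+Y_A)\to0$, which completes the proof of Theorem~\ref{thm:stat}.\hfill$\square$

\section{Proof of Theorem \ref{thm:3d}}

\emph{Lower bound.} The limit $s$ exists as in Lemma~\ref{lem:s}, with collar cost $CL^2$. Fix small constants $\kappa,\eta>0$. Connect cubic tiles and form $\sigma$ as in Appendix~\ref{app:lower}, without trunks. This uses at most $(s+2\eta+o(1))A^3$ relays, and $\sigma$ has $H\le3\eta A^3$ atoms for large $A$.

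Build the cables of Lemma~\ref{lem:mesh} on the octree of the whole window. For an occupied cube $F$ of side $D_k$, now take
\[
M_F=\sigma(F)+D_k^3,\qquad t_F=\big\lceil\kappa M_F^{2/3}/\log A\big\rceil.
\]
Since $D_k\le M_F^{1/3}$, the cable of $F$ has mass at most $C\kappa M_F/\log A+CD_k$. There are $O(\log A)$ levels. So the load of $F$ is at most $CM_F$, and the mesh has mass at most
\[
C\kappa A^3+C\sum_kD_k\min(8^k,H)\le C(\kappa+\eta^{2/3})A^3 .
\]
The placement is feasible when $\kappa$ and $\eta$ are small.

The resistance of a cable times its load is at most $CD_kM_F/t_F^2\le C\kappa^{-2}\log^2A$. Repeat the last paragraph of the proof of Lemma~\ref{lem:mesh}, with equal weights on the levels in Cauchy--Schwarz and with $t_F\ge1$ at the leaves. Together with \eqref{eq:tile}, this gives $\Var_V(f)\le C(\log A)^3\En_V(f)$.

\emph{Upper bound.} Let $Y$ be feasible, let $V=X_A+Y$, and suppose $\lambda=\lambda(V)>0$. Let $g$ be $1$ on the left half of the window and constant on the right half, with $\int g\,dV=0$. The right half holds at least $cA^3$ agents, so $|g|\le C$. By \eqref{eq:rayleigh}, the electrical current with sources $gV$ has energy at most $CA^3/\lambda$.

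For a unit cell $x$, let $I_x$ be the sum of the absolute currents on the links with an endpoint in $x$. Let $e_x$ be the energy of these links, and let $n_x$ be the number of agents in the $27$ cells around and including $x$. Then $I_x\le e_x^{1/2}n_x$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_xI_x^{2/3}\le CA^3\lambda^{-1/3}.
\end{equation}

By the ergodic theorem there is $r_0$ such that, with probability at least $1/2$, $X([0,r)^3)\ge\rho r^3/2$ for all integers $r\ge r_0$. For large $A$, the translate of this event holds at $cA^3$ lattice points $y\in[A/8,A/4]^3$. Fix a power of two $r\in[r_0,A/10]$. Choose $c(A/r)^3$ of these points so that the cubes $y+[-r,2r)^3$ are disjoint. All these cubes lie in the left half.

For each integer $0\le j<r$, a net current of at least $\rho r^3/2$ leaves $y+[-j,r+j)^3$. So the sum of $\min(I_x,r^3)$ over the outer layer of cells of this cube is at least $cr^3$. Summing over $j$ and $y$ gives
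\[
r^{-1}\sum_x\min(I_x,r^3)\ge cA^3 .
\]
The sum of $r^{-1}\min(I,r^3)$ over powers of two is at most $CI^{2/3}$. Hence $\sum_xI_x^{2/3}\ge cA^3\log A$. Comparing with \eqref{eq:holder} gives $\lambda\le C(\log A)^{-3}$.\hfill$\square$

\end{document}
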